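# A poly(log log T)-Approximation for Continual Learning Routes in IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent that learns $T$ tasks in different regions must balance forgetting against travelling cost. Hao and Duan formulated this routing problem for continual linear regression. Their approximation ratio for the overparameterized case is $\frac32+r^{1-T}$, which is exponential in $T$ for every fixed overparameterization level $r\in(0,1)$. We give a randomized polynomial-time algorithm with ratio $O((\log\log T)^6)$ for every metric, every $r$ and all task dissimilarities. The algorithm solves a more general problem, in which requests are released over time and each time step charges an arbitrary monotone penalty on the number served. In particular, it gives an $O((\log\log T)^5)$-approximation for the offline reordering buffer problem with $T$ requests in an arbitrary metric, without enlarging the buffer. To our knowledge, these are the first sublogarithmic ratios for either problem.

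## I. Introduction

In continual learning (CL), training on a new task degrades performance on earlier ones, and the damage depends on the task order [2], [3], [4]. An autonomous vehicle can choose this order, but it pays for the distance travelled. Hao and Duan [1] introduced the resulting optimization problem and showed that it is NP-hard. Their algorithm chooses the last region to limit forgetting and orders the others to limit travel. In an overparameterized model, however, every position of the route affects forgetting, and their ratio is $\frac32+r^{1-T}$.

The difficulty is that an atypical task must be followed by *sufficiently many* other tasks. A similar counting constraint defines the reordering buffer problem [5], in which a server must process a stream of requests while keeping at most $k$ of them waiting. Offline, that problem has a constant approximation on uniform metrics [10] and a doubly logarithmic one on weighted stars [11]. The published guarantees for general $N$-point metrics are weaker:

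- $O(\log^2k\log N)$ [6], later improved to $O(\log k\log N)$ [7];
- $O(\log\Phi+\min\{\log N,\log k\})$, where $\Phi$ is the aspect ratio [8];
- $O(\log N)$ when the buffer is enlarged to $4k+1$ [9].

All are at least logarithmic in the number of requests in the worst case.

We ask *how closely a polynomial-time algorithm can approach the best route, with no assumption on the network or the tasks*. We obtain the ratio $O((\log\log T)^6)$ for CL routing and $O((\log\log T)^5)$ for reordering buffers. The main new idea is a geometric dichotomy. On a suitable time interval, either a good route serves few newly released requests, or we can cheaply collect a surplus of requests that it does not use. Either case replaces the ratio of work to surplus by its square root, so $\log\log T$ levels suffice.

Several tools come from earlier work. Our first rounding step adapts the inventory routing argument of Bosman and Olver [12]. Deadlines derived from a fractional solution appear in [9]. Residual demands and the use of a rounding procedure inside the ellipsoid method follow Carr et al. [13], and grouping demands by powers of two follows Bansal and Pruhs [14].

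## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. An agent visits $T$ regions in an order $\boldsymbol\tau=(\tau_1,\dots,\tau_T)$. Each region supplies $n$ samples of a linear regression task with $m\ge n+2$ Gaussian features. The agent moves to the nearest predictor that fits these samples.

Travelling costs $c(u,v)\ge0$ are symmetric and satisfy the triangle inequality. A known number $\Delta_{u,v}\ge0$ bounds the squared distance between the ground truths of regions $u$ and $v$. With $r=1-n/m$, the objective of [1], based on the formula of [2], is

$$
\mathbb E[\bar\pi_o(\boldsymbol\tau)]=\sum_{i=1}^T\frac{(1-r)r^{T-i}}{T}\sum_{j=1}^T\Delta_{\tau_i,\tau_j}+\frac1T\sum_{t=1}^{T-1}c(\tau_t,\tau_{t+1})+C_0, \tag{1}
$$

where $C_0\ge0$ does not depend on the route.

### B. Problem Formulation

Put $A_v=(1-r)\sum_u\Delta_{v,u}$ and read the route backwards, as $v_j=\tau_{T-j}$. Then (1) equals $J/T+C_0$, where

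$$
J=\sum_{j=0}^{T-1}A_{v_j}r^j+\sum_{j=1}^{T-1}c(v_{j-1},v_j). \tag{2}
$$

It suffices to approximate the minimum $J^*$ of (2).

Inputs are rational and logarithms have base two. Instances of bounded size can be enumerated, so we take $T$ large. Throughout,

$$
\lambda=\lceil\log\log T\rceil,\qquad \delta=1/(20\lambda).
$$

## III. The Forgetting Loss as a Penalty on Counts

An instance of **count routing** has at most $T$ items in a metric space, and phases $1,\dots,T$. Item $v$ has a release phase $\rho_v\in\{1,\dots,T,\infty\}$. Phase $t$ has a nonincreasing penalty $h_t:\{0,\dots,T\}\to[0,\infty]$.

A *schedule* $X$ serves a sequence of distinct items in nondecreasing phases, each no earlier than its release. Travel takes no time, and a starting point may be prescribed. If $X_t$ is the set served by the end of phase $t$, the cost is

$$
\operatorname{len}(X)+\sum_t h_t(|X_t|).
$$

We freely turn walks into schedules by keeping the first service of each item and shortcutting.

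**Lemma 1.** *Given (2), one can construct in polynomial time a count routing instance with optimum $O(\lambda)J^*$. Every schedule of finite cost $Z$ yields a route with $J\le Z+J^*$.*

From now on the penalties are arbitrary. They may encode hard constraints, so even one missing item can make a schedule infeasible.

## IV. Approximation Algorithm Design and Analysis

We first describe the table that the algorithm fills, then its tools, and finally its guarantees. All proofs are in the Appendix. By scaling (Appendix F), we assume that distances and penalties are integers at most $T^2$, that distinct items are at distance at least one, and that the optimum is at most $3T$.

### A. A Table of Subinstances

A *subinstance* is a tuple $I=(x,y,\mu,u,u')$ with $0\le x\le y\le T$ and $0\le\mu\le|\{v:\rho_v\le x\}|$. Its schedules start at $u$, end at $u'$, operate in phases $(x,y]$, and use only items released in those phases. For an integer *surplus* $0\le\sigma\le\mu$, define

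$$
\operatorname{cost}_\sigma(Q)=\operatorname{len}(Q)+\sum_{x<t\le y}h_t(\mu-\sigma+|Q_t|).
$$

The actual cost is $\operatorname{cost}_0$. There are polynomially many subinstances.

At level $i=0,\dots,\lambda$ we store one schedule for each $I$. Its actual cost $F_i(I)$ will satisfy

$$
F_i(I)\le\alpha_i\operatorname{cost}_\sigma(Q) \tag{3}
$$

for every $\sigma$ and every schedule $Q$ of $I$ that serves at most $2^{2^i}(\sigma+1)$ items and has $\operatorname{cost}_\sigma(Q)\le3T$. At level $\lambda$ the restriction on the number of items is vacuous.

We use two published results.

**Quota trees [15].** Given a root, a set of points in a metric and an integer $k$, one can find in polynomial time a tree containing the root and $k$ of the points whose length is at most twice the minimum.

**Arborescence packing [16], [17].** Consider a digraph with root $o$ and nonnegative rational arc capacities, in which every other node has in-capacity at least its out-capacity. For rational $q\ge0$, one can compute in polynomial time out-arborescences rooted at $o$, not necessarily spanning, with nonnegative weights summing to $q$. The total weight using an arc is at most its capacity. The total weight containing a node $v\ne o$ is the minimum of $q$ and the maximum $o$–$v$ flow.

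### B. Estimating an Unknown Schedule

Let $\mathcal Q$ be a nonempty set of schedules that we cannot search directly. A *statistic* is a function $\mathcal Q\to\{0,1\}$. A linear inequality in statistics is *valid* if it holds for every $Q\in\mathcal Q$.

Consider a procedure with a constant number of stages. In each stage it names new statistics and valid inequalities involving old and new statistics. It then receives values in $[0,1]$ for the new statistics. Its choices may depend on earlier values and on random bits. We require that:

- the numbers of statistics and inequalities, and the bit lengths of all coefficients, have polynomial bounds independent of the values received;
- each stage takes expected polynomial time whenever the earlier values satisfy the earlier inequalities.

**Lemma 2.** *In expected polynomial time, one can find a run of such a procedure in which the received values satisfy all the named inequalities.*

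We use probabilistic notation for these values. An *observable* is a function on $\mathcal Q$ with a known range of polynomial size. For each tuple of at most eight named observables, we name the indicators of its outcomes and require their values to form consistent probability distributions. To *impose* a relation proved for every $Q$ is to give probability zero to the outcomes violating it. An imposed linear inequality holds in expectation.

The symbols $\widetilde\Pr$ and $\widetilde{\mathbb E}$ refer to these values. They need not come from a distribution on $\mathcal Q$, and we use only the local distributions and the imposed inequalities.

**Lemma 3.** *Suppose each $Q$ defines either no path or a simple path from a fixed root on a fixed, polynomial-size set of nodes located in the metric. Within one stage, we can obtain polynomially many weighted trees containing the root such that:*

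1. *their total weight is $\widetilde\Pr[\text{the path exists}]$;*
2. *the weight containing a node $v$ is $\widetilde\Pr[v\text{ is on the path}]$;*
3. *their weighted length is at most the expected length of the path.*

### C. Rounding around Fixed Roots

Fix roots $o_1,\dots,o_P$, where $P\le T$, and a polynomially bounded integer $L\ge\sum_t c(o_t,o_{t+1})$. Suppose that every $Q\in\mathcal Q$ has a *shadow*. This consists of one path for each phase $t$, starting at $o_t$ and serving items released by $t$. No item is served twice, and the total length is at most $L$. Let $k_t$ count the items on the first $t$ paths.

**Proposition 1.** *Using two stages, the first of which introduces the observables $k_t$, we can compute round trips from $o_t$ in each phase $t$, of total length $O(\lambda^3L)$, whose cumulative served sets satisfy*

$$
\widetilde\Pr[k_t>|X_t|]<\delta\qquad\text{for every }t. \tag{4}
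$$

This rounding loses length but no items. A shadow, however, can lag behind its schedule when the schedule is far from the root. The previous level of the table repairs that lag.

### D. The Algorithm and Its Approximation Ratios

For each $I$, each $\sigma$ and each integer $0\le B\le3T$, we run Algorithm 1 through Lemma 2. We store the cheapest schedule found for $I$.

> **Algorithm 1: One attempt at level $i$** (details in Appendix E)
>
> Let $\mathcal Q$ consist of the schedules of $I$ with at most $2^{2^i}(\sigma+1)$ items and $\operatorname{cost}_\sigma\le B$.
>
> 1. Estimate the locations, counts, lengths and costs of $Q\in\mathcal Q$.
> 2. Divide the phases into pieces. Choose a root and at most three quota trees in each piece, and define the shadows.
> 3. Compute round trips by Proposition 1.
> 4. In each piece, insert at most two schedules stored at level $i-1$.

Step 4 only reads the table, so the running times of the levels add.

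**Proposition 2.** *Given a table satisfying (3) at level $i-1$, we can compute in polynomial time, with probability at least $1-T^{-2}$, a table satisfying (3) at level $i$ with*

$$
\alpha_i=\frac{\alpha_{i-1}}{1-5\delta}+O(\lambda^4).
$$

**Theorem 1.** *Count routing in an arbitrary metric has a randomized polynomial-time $O((\log\log T)^5)$-approximation, with success probability at least $1-1/T$.*

Together with Lemma 1, this gives our guarantee for continual learning.

**Theorem 2.** *For every metric, all nonnegative dissimilarities and every $r\in(0,1)$, a randomized polynomial-time algorithm finds, with probability at least $1-1/T$, a route whose loss (1) is $O((\log\log T)^6)$ times the optimum. The implied constant is absolute.*

For a reordering buffer, release request $t$ in phase $t$. Suppose at most $\kappa_t$ requests may remain unserved after that phase, with none remaining at the end. Set $h_t(j)=\infty$ for $j<t-\kappa_t$ and $h_t(j)=0$ otherwise. Theorem 1 then gives the following.

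**Corollary 1.** *The offline reordering buffer problem with $T$ requests in an arbitrary metric has a randomized polynomial-time $O((\log\log T)^5)$-approximation. The buffer capacity is respected exactly and may vary over time.*

## V. Conclusion

Forgetting and travelling cost can be jointly optimized within a poly$(\log\log T)$ factor, uniformly in the degree of overparameterization. The same algorithm gives a sublogarithmic ratio for offline reordering buffers in general metrics. The guarantees are asymptotic, and the running time is a polynomial of large degree. We have not optimized the exponents five and six, and we do not prove a matching lower bound.

## Appendix

### A. Proof of Lemma 1

Number the regions so that $A_1\le\dots\le A_T$, and release item $t$ in phase $t$. Let $h_T(T)=0$ and $h_T(k)=\infty$ for $k<T$. For $t<T$, put

$$
h_t(k)=(A_{t+1}-A_t)\,r^k\sum_{j=0}^{T-t-1}r^j.
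$$

In a schedule of finite cost, the items numbered above $t$ occupy distinct positions at least $|X_t|$, counting from zero. Since $A_v=A_1+\sum_{t<v}(A_{t+1}-A_t)$, its service order has

$$
J\le Z+A_1\sum_{j<T}r^j\le Z+J^*.
$$

It remains to construct a cheap schedule from an optimal route $v_0,\dots,v_{T-1}$. Let $K$ be the least positive integer with $r^K\le1/2$.

If $K>T$, follow the route entirely in the last phase. The penalties total at most $\sum_vA_v\le2J^*$.

If $K=1$, serve $v_j$ as soon as $v_0,\dots,v_j$ are all released. For $t<T$, position $|X_t|$ then holds an item numbered above $t$, and $h_t(|X_t|)\le2(A_{t+1}-A_t)r^{|X_t|}$. The penalties again total at most $2J^*$.

Now let $2\le K\le T$, so that $\eta=r^K\in(1/4,1/2]$. Cut the route into blocks of $K$ positions, numbered from zero and followed by empty blocks. Let $W_i$ be the sum of $A_v$ over block $i$. Then $\sum_iW_i\eta^i\le4J^*$. Define

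$$
\theta_j=\max_{i\le j}2^{(j-i)/2}W_i/K.
$$

Since $\sqrt2\,\eta\le2^{-1/2}$, we have $\sum_jK\theta_j\eta^j=O(J^*)$.

The schedule proceeds in steps $j=0,1,\dots$. Step $j$ traverses block $j$ and takes place in phase $|\{v:A_v\le\theta_j\}|$. Nothing is served if that number is zero.

The *delay* of an item $v$ of block $i$ is the least $e\ge0$ with $A_v\le\theta_{i+e}$. Delays are at most $\lceil2\log K\rceil$, and at most $K2^{-e/2}$ items of a block have delay above $e$. Serve an item of delay zero in step $i$. For $s\ge1$, serve an item of delay in $[2^{s-1},2^s)$ in step $(\lfloor i/2^s\rfloor+2)2^s$, by which time it is released.

For each $s$, this requires one round trip over the last $O(2^s)$ blocks every $2^s$ steps. There are $O(\lambda)$ values of $s$, so the total length is $O(\lambda)J^*$. The number of items passed but not yet served is always at most

$$
\sum_{s\ge1}2^{s+1}K\,2^{(1-2^{s-1})/2}=O(K).
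$$

Let $n_\theta=|\{v:A_v>\theta\}|$. The total penalty is

$$
\int_{A_1}^{A_T}r^{|X_{T-n_\theta}|}\sum_{l=0}^{n_\theta-1}r^l\,d\theta .
$$

The inner sum is at most $\min\{2K,n_\theta\}$. For $\theta\in[\theta_{j-1},\theta_j)$, with $\theta_{-1}=0$, the count is at least $\min\{jK,T\}-O(K)$. The integrand is therefore $O(K\eta^j+n_\theta r^T)$, and the integral is

$$
O\Big(\sum_jK\theta_j\eta^j+r^T\sum_vA_v\Big)=O(J^*).\qquad\square
$$

### B. Proof of Lemma 2

We use the ellipsoid method in the following form [18]. If an oracle answers every query with a violated inequality of bit length at most a given bound, then after polynomially many queries the returned inequalities are jointly infeasible.

We prove a claim by backward induction on the stage. Given a history whose values $\mathbf x$ satisfy the inequalities named so far, we can either complete the run or return a valid inequality in the earlier statistics that $\mathbf x$ violates. Its bit length has a polynomial bound independent of $\mathbf x$.

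Let the current stage name its statistics and inequalities, and run the ellipsoid method on the new values $\mathbf y$. For each query, first check the named inequalities and the bounds $0\le\mathbf y\le1$. If they hold, either this is the last stage and we are done, or we apply the induction hypothesis. Unless the run is completed, we obtain a valid inequality violated by $(\mathbf x,\mathbf y)$.

Suppose no query completes the run. The collected inequalities are then infeasible with $\mathbf x$ fixed. By Farkas' lemma, a nonnegative combination of them eliminates $\mathbf y$ and is violated by $\mathbf x$. Choose the multipliers on an extreme ray of the cone of combinations eliminating $\mathbf y$. Their bit length is polynomial and independent of $\mathbf x$, which proves the claim.

At the first stage there are no earlier statistics. A returned inequality would be a false numerical statement valid on the nonempty set $\mathcal Q$, so the run is completed. The nesting depth is constant, and hence the expected time is polynomial. $\square$

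### C. Proof of Lemma 3

Name the indicators that the path exists, that it contains $v$, that it uses a given arc, and that it contains $v$ and uses a given arc on the way to $v$. Let $q$ and $z_v$ be the values of the first two.

Impose that $z_v\le q$, that the in-capacity of $v$ equals $z_v$ and is at least its out-capacity, and that the last family of indicators forms a flow of value $z_v$ from the root to $v$ within the capacities. All these constraints are valid. The maximum flow to $v$ is then $z_v$, and arborescence packing gives the trees. $\square$

### D. Proof of Proposition 1

Put $\varepsilon=\delta/8$. In the first stage, apply Lemma 3 to the shadow path of each phase $s$, and impose the length bound $L$. This gives trees $F$ with weights $\gamma_F$ and total weighted length at most $L$. Let $z_{v,s}$ be the weight of phase-$s$ trees containing $v$.

**Step 1: Serve the likely items.** If $\sum_sz_{v,s}\ge\varepsilon$, let $d_v$ be the first phase at which the cumulative sum reaches $\varepsilon$. We serve every such item within its window $[\rho_v,d_v]$, adapting [12].

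The *pivot* of a window is its element divisible by the highest power of two. If that power is $2^j$, every element of the window is less than $2^j$ from the pivot. The windows containing any one phase therefore have $O(\log T)$ distinct pivots.

Choose a side of the window of $v$, including the pivot, on which $v$ has weight at least $\varepsilon/2$. For $s$ on this side, *mark* $v$ in the phase-$s$ trees containing it if its weight between the pivot and $s$, inclusive, is at least $\varepsilon/4$. The trees in which $v$ is marked have total weight at least $\varepsilon/4$.

Buy each tree independently with probability $\min\{1,12\lambda\gamma_F/\varepsilon\}$, and traverse it in its phase. A marked occurrence of $v$ in phase $s$ is *hit* if a bought tree serves $v$ between its pivot and $s$. It is not hit with probability at most $e^{-3\lambda}\le\log^{-3}T$.

For each tree $F$, of phase $s$, and each pivot, list the marked items having that pivot in depth-first order, preceded by the root. A maximal run of items that are not hit has a *patch*, which is a round trip through the run from its predecessor.

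- If the predecessor is the root, the patch takes place in phase $s$.
- Otherwise, it takes place when the predecessor is hit.

In both cases its phase lies between the common pivot and $s$, and thus in the window of every item of the run. Each step of the list is paid for, at most twice, only if the item it enters is not hit. The expected length of all patches of $F$ is therefore $O(\log^{-2}T)\operatorname{len}(F)$.

Independently buy the patches of $F$ with probability $\min\{1,8\gamma_F\ln T/\varepsilon\}$. An item is served within its window if it is marked in any tree so chosen. It is therefore missed with probability at most $T^{-2}$. The expected total length is $O(\lambda L/\varepsilon)$. By repetition, we obtain a walk $X^0$ that meets all windows and has length $O(\lambda^2L)$, including the moves between roots.

Let $\Gamma(t)$ be its length through phase $t$. Let the *expiry* $f_v$ be the first phase in which it serves $v$, or $\infty$ if there is none. Then

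$$
\sum_{s<f_v}z_{v,s}<\varepsilon\qquad\text{for every }v. \tag{5}
$$

**Step 2: Assign tokens.** A pair $(s,v)$ is *live* in the phases $[s,f_v)$. An item on shadow path $s$ is live when this pair is. At least $k_t-|X^0_t|$ shadow items are live at $t$.

Fix $Q$. For each power of two $R\le T$, choose an inclusion-minimal set of shadow items of finite expiry that contains, in every phase, either at least $R$ of the live items of finite expiry or all of them. Give each chosen item a *token* $(v,R)$ of *size* $1/R$.

At most $2R$ chosen items are live in any phase. Otherwise, the $R$ with earliest starts and the $R$ with latest expiries would make another one redundant.

If shadow path $s$ has $\nu\ge1$ items of infinite expiry, give each a token $(v,*)$ of size $1/\nu$.

The *$R$-value* of a token is $1/R$ for $(v,R)$, is $\min\{1/R,1/\nu\}$ for $(v,*)$, and is zero otherwise. For every $Q$ and $R$:

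- **(a)** The tokens of one path have total $R$-value at most $3$.
- **(b)** In phase $s$, an item has at most one token of positive $R$-value, and has none unless it is on path $s$.
- **(c)** If $k_t\ge|X_t^0|+R$, the tokens live at $t$ have total $R$-value at least $1$.

For (c), if $k'$ live items have finite expiry and $k''$ have infinite expiry, their value is at least $\min\{1,k'/R\}+\min\{1,k''/R\}$.

**Step 3: Form small chunks.** Let $M=\lceil(\log T)/\lambda\rceil$, and let shadow path $s$ have length $\ell$. Call one of its tokens *short* if $f_v<\infty$ and $\Gamma(f_v)-\Gamma(s)\le\ell\log^2T$.

The items of short tokens lie on a stretch of $X^0$ of length at most $\ell\log^2T$, determined by $s$ and $\ell$. Greedily choose $O(M\log^2T)$ points such that every item of this stretch is within $\ell/M$ of one of them.

Split the short tokens, in path order, into at most $M$ groups that each span length at most $\ell/M$. The *anchor* of a group is a chosen point within $\ell/M$ of its first item, and its *radius* is $2\ell/M$. The remaining tokens form one more group, with anchor $o_s$ and radius $\ell$. Every group lies within its radius of its anchor. The walk from $o_s$ through the anchors of the short groups has length at most $3\ell$.

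The *type* of $Q$ in phase $s$ consists of $\ell$, $\nu$ and this sequence of anchors. We list only types satisfying the bound $3\ell$. There are polynomially many, because

$$
\big(O(M\log^2T)\big)^M=2^{O(\lambda M)}=T^{O(1)}.
$$

For every $Q$, we claim that

$$
\sum_s\Big[6\ell+2\sum_{\text{groups}}\big(\text{length}+\text{radius}\cdot(1+\text{size})\big)\Big]=O(\lambda L). \tag{6}
$$

Here a group's length is that of the path from its anchor through its tokens, and its size is the sum of their sizes.

The group lengths in a phase total at most $3\ell$. The short tokens of a phase have total size $O(\log T)$, so their groups contribute $O(\ell+\ell\log T/M)=O(\lambda\ell)$. The tokens $(v,*)$ have total size at most one. Every other token satisfies $\ell<(\Gamma(f_v)-\Gamma(s))/\log^2T$. The live tokens of finite expiry always have total size $O(\log T)$, so summing over those tokens gives

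$$
\sum\text{size}\cdot\big(\Gamma(f_v)-\Gamma(s)\big)=O(\log T)\,\Gamma(P).
$$

The remaining tokens thus contribute $O(\lambda^2L/\log T)=O(L)$. This proves (6).

In the second stage, name the indicators of the types $\chi$, with values $q_{s,\chi}$ summing to one for each $s$. Apply Lemma 3 to every triple of phase, type and group. Its path exists exactly when $Q$ has that type. Its permitted nodes are the tokens within the radius whose items satisfy $\rho_v\le s<f_v$. We permit $(v,R)$ only for finite expiry, and $(v,*)$ only for infinite expiry and $\nu\ge1$.

Impose (6) and (c). Impose (a) and (b) multiplied by the indicator of each type. Also impose (b) summed over types, with the indicator that $v$ is on path $s$ as its upper bound. All these inequalities are linear and valid.

Cut the depth-first token order of each tree into *chunks* of size at most $2$, all but the last having size at least $1$. A chunk is served by a round trip from its anchor.

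A *round* acts independently in each phase $s$. It draws a type with probabilities $q_{s,\chi}$ and makes a round trip through its anchors. It then serves each chunk of each tree $F$ of that type independently with probability $\gamma_F/q_{s,\chi}$. By (6) and Lemma 3, a round has expected length $O(\lambda L)$.

**Step 4: Collect distinct items.** The *$R$-mass* of a set of pairs $(s,v)$ with $s<f_v$ is the expected $R$-value, under $\widetilde{\mathbb E}$, of their tokens.

*Claim. If a set of pairs has $R$-mass at least $\delta/2$ and $g\ge\lambda$, then $O(\lambda g)$ rounds serve at least $2R$ distinct items through these pairs, with probability at least $1-2^{-g}$.*

Suppose fewer than $2R$ items have been collected, and delete their pairs. By (5) and (b), this removes mass at most $2R\cdot\varepsilon/R=\delta/4$. The remaining mass $\omega$ is at least $\delta/4$.

Let $Y=\sum_sY_s$ be the value sampled from the remaining pairs in the next round, counted with multiplicity. Then $\mathbb EY=\omega$. Given the type, $Y_s$ has mean at most $3$ and is a sum of independent terms in $[0,2]$. Hence $\mathbb EY_s^2\le5\mathbb EY_s$, and $\mathbb EY^2\le\omega^2+5\omega$.

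Condition on sampling a chunk with a token of positive $R$-value for $v$. That chunk contains no second such token for $v$. The expected number of other sampled occurrences of such tokens is at most $1$ in the same phase, by (b), and at most $\varepsilon$ in other phases, by (5). With probability at least $1/2$, there are at most three others.

Let $Y'\le Y$ count only occurrences having at most three others. Then $\mathbb EY'\ge\omega/2$, and the Paley–Zygmund inequality gives

$$
\Pr[Y'\ge\omega/4]\ge\frac{\omega}{16(\omega+5)}=\Omega(\delta).
$$

On this event, at least $RY'/4\ge R\delta/64$ new items are collected. Thus $O(1/\delta)$ successful rounds suffice. The probability bound holds after every history, so comparison with a binomial variable proves the claim.

**Step 5: Meet every demand.** Let $G_t$ be the largest integer with $\widetilde\Pr[k_t\ge G_t]\ge\delta$. To prove (4), it suffices to obtain $|X_t|\ge G_t$.

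Call $t$ a *demand* if $G_t>|X_t^0|$. Choose the power of two $R$ with $R\le G_t-|X_t^0|<2R$. By (c), the pairs live at $t$ have $R$-mass at least $\delta$. Serving $2R$ distinct items through these pairs meets the demand, since none of them belongs to $X_t^0$.

Let $U$ be the smallest dyadic interval containing $t$ such that the live pairs with $s\in U$ have mass at least $\delta/2$. Assign $t$ to $(R,U)$. For each $(R,U)$ that occurs, let $t^*$ be its last demand, and define a *test set* as follows.

- If $U$ is a singleton, take all pairs live at $t^*$.
- Otherwise, every assigned demand lies in the right half of $U$, by minimality and because live pairs have $s\le t$. Take the pairs live at $t^*$ whose phase $s$ precedes that half.

In both cases the test set has mass at least $\delta/2$, and its pairs are live at every assigned demand.

Add $O(\lambda^2)$ rounds to $X^0$. By the claim, each test set fails to supply $2R$ items with probability at most $\log^{-4}T$. For each failing $(R,U)$, add $O(\lambda\log T)$ fresh rounds restricted to the phases of $U$. Each of its demands then fails with probability at most $T^{-2}$.

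A phase lies in $U$ for $O(\log^2T)$ choices of $(R,U)$. The expected length of the repairs is therefore

$$
O(\log^2T\cdot\log^{-4}T\cdot\lambda\log T\cdot\lambda L)=O(L).
$$

With constant probability, all demands are met and the total length is $O(\lambda^3L)$. Both conditions can be checked, so we repeat until they hold. $\square$

### E. Proof of Proposition 2

Fix $I,\sigma,B$ for which $\mathcal Q$ is nonempty. Renumber the phases of $I$ as $1,\dots,P$, and put

$$
H=2^{2^{i-1}}(\sigma+1)\ge2.
$$

Let $Q(t)$ be the location of $Q$ after phase $t$, with $Q(0)=u$. It belongs to the set $V_B$ of points within $B$ of $u$. Let $\ell(s,t]$ be the length travelled in phases $(s,t]$, and let

$$
C(s,t]=\ell(s,t]+\sum_{s<j\le t}h_j(\mu-\sigma+|Q_j|).
$$

The first stage names the observables $Q(t)$, $|Q_t|$, $\ell(s,t]$ and $C(s,t]$. We impose additivity of $\ell$ and $C$, the definition of $C$ on single phases, $C(0,P]\le B$, and $c(Q(s),Q(t))\le\ell(s,t]$.

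Define the nondecreasing clock $\Lambda(t)=\widetilde{\mathbb E}\,\ell(0,t]/\delta\le B/\delta$. By Markov's inequality,

$$
\Lambda(t)-\Lambda(s)\le D\quad\Longrightarrow\quad\widetilde\Pr[\ell(s,t]>D]\le\delta. \tag{7}
$$

**Step 1: Construct pieces.** Suppose the next piece begins at phase $a$, initially $a=1$. Choose $o\in V_B$ and $S\ge0$, with $S$ as small as possible, such that

$$
\widetilde\Pr[c(Q(a),o)\le S]\ge1-3\delta.
$$

For $D\ge0$, let $b(D)$ be the last phase with $\Lambda(b(D))-\Lambda(a)\le D$. Let $s(D)\ge0$ be the first index with $\Lambda(a)-\Lambda(s(D))\le D$. Put

$$
D_0=S/50,\qquad b_0=b(D_0),\qquad D_p=\max\{2S,c(p,o)\}/100\quad(p\in V_B).
$$

For $t\in[a,b_0]$, an item is *recent for $(p,t)$* if it is released in some interval $(s,t]$ with $s\ge0$ and $\Lambda(t)-\Lambda(s)\le D_p$. Run the quota tree algorithm on these items, with root $p$ and quota $H$. If it returns a tree of length at most $2D_p$, call $p$ *rich at $t$*, and call the $H$ items its *cache*. Then:

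- **(R1)** A cache lies within $2D_p$ of $p$, and its items are released after $s(D_p)$.
- **(R2)** If $p$ is not rich at $t$, every walk through $p$ of length at most $D_p$ contains fewer than $H$ recent items.

A rich point is *near* if $c(p,o)\le2S$, and *far* otherwise. A near rich point has $D_p=D_0$. Its existence forces $S>0$, since $H\ge2$ and distinct items have positive distance.

Let $e$ be the first phase of $[a,b_0]$ with a rich point. Let $e'$ be the first phase of $[a,b_0]$ by which we have seen either a far rich point, or two near rich points more than $S/2$ apart. Fix one such point or pair as the *witnesses*. Set $e$ or $e'$ to $b_0+1$ if it does not exist.

Put $D=D_p$ if the witness is a far point $p$, and $D=D_0$ otherwise. The piece is $[a,b]$ with $b=b(D)\ge b_0$, and all its phases have root $o$. It has three possibly empty parts:

$$
[a,e-1],\qquad[e,e'-1],\qquad[e',b].
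$$

If the middle part is nonempty, fix a point $p_0$ that is rich at $e$. It is necessarily near.

Every piece but the last has $\Lambda(b+1)-\Lambda(a)>D$, and the last has $D\le B$. Hence

$$
\sum_{\text{pieces}}D=O(\lambda B),\qquad S\le50D. \tag{8}
$$

Consider consecutive pieces starting at $a$ and $a'$. With probability at least $1-7\delta>0$, both $Q(a)$ and $Q(a')$ lie in their chosen balls and $\ell(a,a']\le\Lambda(a')-\Lambda(a)$. Therefore

$$
c(o,o')\le S+S'+\Lambda(a')-\Lambda(a).
$$

The roots thus move a total distance $O(\lambda B)$.

**Step 2: Define shadows.** For an actual schedule $Q\in\mathcal Q$, combine three kinds of trips.

*(i) Refreshes.* Let $\Psi(t)=\ell(0,t]+\Lambda(t)$ and $s_0=0$. Let $s_{j+1}$ be the first $t>s_j$ with

$$
\Psi(t)-\Psi(s_j)>c(Q(t),o_t)/100.
$$

In phase $s_j$, for $j\ge1$, go from the root to $Q(s_j)$ and traverse the portion of $Q$ in phases $(s_{j-1},s_{j+1}]$, serving its released items. For the last refresh, the portion ends at $P$. The total length is $O(\Psi(P))=O(\lambda B)$.

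For any $t$, let $s$ be the last $s_j\le t$. Every item of $Q_t$ missing from the shadow at $t$ was released and served by $Q$ in $(s,t]$, and

$$
\ell(s,t]+\Lambda(t)-\Lambda(s)\le c(Q(t),o_t)/100. \tag{9}
$$

*(ii) Caches.* Serve the cache of $p_0$ in phase $e$ and the witnesses' caches in phase $e'$, whenever they exist. This costs $O(D)$ per piece.

*(iii) Advances.* If $c(Q(a),o)\le S$, serve all released items of $Q_b$ still missing from the shadow in phase $a$. Do so again in phase $e'$ if $e'\le b$. By (9) at $t=a$, these items lie on a portion of $Q$ through $Q(a)$ of length at most $S/100+\ell(a,b]$. The cost is $O(S+\ell(a,b])$.

Concatenate the trips of each phase and keep only first services. By (8), Proposition 1 applies with $L=O(\lambda B)$.

**Step 3: Analyze the first and third parts.** Let $[x,y]$ be one of these parts, and suppose it is nonempty. Let $Y$ be the set of items of $Q_y$ released after $x$.

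For the first part, call $Q$ *regular* if $c(Q(a),o)\le S$ and $\ell(a,b_0]\le D_0$. The items of $Y$ are then recent for $(Q(a),y)$, and $Q(a)$ is not rich at $y$. By (R2) and (iii),

$$
|Y|<H,\qquad k_x\ge|Q_y\setminus Y|.
$$

Set $\sigma'=\sigma$ in this case.

For the third part, call $Q$ *regular* if $c(Q(a),o)\le S$ and $\ell(s(D),b]\le2D$. Here $D>0$, and some witness is at distance at least $12D$ from $Q(a)$. Indeed, a far witness is at distance at least $50D$, and one of two near witnesses is at distance above $S/4=12.5D$.

By (R1), that witness's cache is released after $s(D)$ and lies at least $10D$ from $Q(a)$. Throughout $(s(D),b]$, the schedule stays within $2D$ of $Q(a)$. The cache is therefore disjoint from $Q_b$. By (ii) and (iii),

$$
k_x\ge|Q_y\setminus Y|+H.
$$

Set $\sigma'=\sigma+H$ in this case.

In both cases, regularity has probability at least $1-4\delta$ by (7), and a regular $Q$ satisfies

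$$
|Y|\le2^{2^{i-1}}(\sigma'+1).
$$

For the third part, this follows from $|Y|\le2^{2^i}(\sigma+1)=2^{2^{i-1}}H$.

Shortcut the portion of $Q$ in $(x,y]$ to the items of $Y$. This gives a schedule $Q'$ of the subinstance

$$
I'=(x,y,\mu+k_x,Q(x),Q(y)).
$$

We have $\sigma'\le\mu+k_x$, and for $x<t\le y$,

$$
\mu+k_x-\sigma'+|Q'_t|\ge\mu-\sigma+|Q_t|.
$$

Thus $\operatorname{cost}_{\sigma'}(Q')\le C(x,y]$. By (3) at level $i-1$, every regular $Q$ satisfies

$$
F_{i-1}(I')\le\alpha_{i-1}C(x,y],\qquad k_x\ge|Q_x|,\qquad c(Q(x),o),\ c(Q(y),o)\le52D. \tag{10}
$$

The implication from regularity to (10) involves seven observables, and each outcome can be checked against the table. We impose it when the $k_t$ are introduced.

**Step 4: Analyze the middle part.** Consider the event

$$
c(Q(a),p_0)>3S/4,\qquad \ell(s(D_0),b_0]\le2D_0. \tag{11}
$$

Since $S>0$ is minimal, the first condition has probability above $3\delta$. By (7), the event has probability at least $2\delta$.

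Let $Q$ satisfy (11), and let $e\le t<e'$. Then $c(Q(t),p_0)>3S/4-S/25>S/2$. The definition of $e'$ implies that $Q(t)$ is not rich at $t$. By (9) and (R2), the shadow misses fewer than $H$ items of $Q_t$.

The shadow also contains the cache of $p_0$. This cache is released after $s(D_0)$ and lies within $S/25$ of $p_0$, so (11) makes it disjoint from $Q_t$. Hence (11) implies $k_t\ge|Q_t|$. We impose this implication too.

**Step 5: Assemble the schedule.** Apply Proposition 1, for a total of three stages. Join its trips along the roots, starting from $u$ and ending at $u'$. The resulting walk $X$ has length $O(\lambda^4B)$.

Suppose $t$ lies in a middle part, or begins a first or third part. Steps 3 and 4 give $\widetilde\Pr[k_t\ge|Q_t|]\ge2\delta$. By (4), $\widetilde\Pr[|X_t|\ge|Q_t|]\ge\delta$, and so

$$
h_t(\mu+|X_t|)\le\delta^{-1}\,\widetilde{\mathbb E}\,h_t(\mu-\sigma+|Q_t|).
$$

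These penalties total at most $B/\delta$.

All remaining phases lie in $(x,y]$ for a first or third part $[x,y]$. With probability at least $1-5\delta$, regularity and $k_x\le|X_x|$ both hold. Among these outcomes, choose one of positive probability with

$$
C(x,y]\le\frac{\widetilde{\mathbb E}\,C(x,y]}{1-5\delta}.
$$

It specifies a subinstance $I'$ satisfying (10), whether or not an actual $Q$ realizes the outcome.

After phase $x$, leave the root and execute the stored schedule of $I'$. At the end of phase $y$, return to the root and perform the trips that $X$ had planned for $(x,y]$. They all have the same root, so postponing them adds no length. The two connections cost at most $104D$.

The stored schedule uses only items released after $x$, which are disjoint from $X_x$. Since $|X_x|\ge k_x$, its length and the actual penalties in $(x,y]$ total at most $F_{i-1}(I')$. After phase $y$, all of $X_y$ has been served, so the argument continues in the next part.

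The intervals $(x,y]$ are disjoint, so their values $\widetilde{\mathbb E}\,C(x,y]$ sum to at most $B$. Using (8), the total cost is at most

$$
\Big(\frac{\alpha_{i-1}}{1-5\delta}+O(\lambda^4)\Big)B.
$$

Taking $B=\operatorname{cost}_\sigma(Q)$ proves (3) for each required $Q$.

By Lemma 2, an attempt with nonempty $\mathcal Q$ takes expected polynomial time. Stop every attempt at twice this bound and repeat it $O(\log T)$ times. Keep the cheapest schedule found, with the direct move from $u$ to $u'$ as a default. A union bound over the polynomially many triples $(I,\sigma,B)$ gives the stated probability. $\square$

### F. Proof of Theorem 1

**Level zero.** Suppose $Q$ serves at most $2(\sigma+1)$ items. Enumerate $\sigma$ and the phases, if any, at which its count first reaches $\sigma+1$ and $2(\sigma+1)$. In each such phase, traverse a quota tree rooted at $u$ containing that many released items of the subinstance. Each round trip has length at most $4\operatorname{len}(Q)$. Finally, move to $u'$.

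The count is always at least $|Q_t|-\sigma$, so (3) holds with $\alpha_0=9$.

**All levels.** By Proposition 2, with probability at least $1-\lambda T^{-2}\ge1-1/T$, all tables satisfy (3), and

$$
\alpha_\lambda\le\Big(1-\frac1{4\lambda}\Big)^{-\lambda}\big(9+O(\lambda^5)\big)=O(\lambda^5).
$$

Return the cheapest level-$\lambda$ schedule for $(0,T,0,u,u')$ over all permitted endpoints. Since $2^{2^\lambda}\ge T$, inequality (3) applies to an optimal schedule with $\sigma=0$.

**Scaling.** Let the original optimum $\mathrm{OPT}$ be finite and positive. Among polynomially many powers of two, guess $Z\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Replace distances between distinct items, and penalties, by

$$
\min\{T^2,\max\{1,\lceil cT/Z\rceil\}\}\qquad\text{and}\qquad\min\{T^2,\lceil hT/Z\rceil\},
$$

respectively. This preserves the triangle inequality and monotonicity. An optimal schedule has at most $T$ moves and $T$ penalties, so its new cost is at most $3T$.

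The returned schedule has new cost at most $3\alpha_\lambda T<T^2$. It therefore uses no truncated quantity, and its original cost is at most $3\alpha_\lambda Z=O(\lambda^5)\,\mathrm{OPT}$.

To cover $\mathrm{OPT}=0$, also try a positive $Z$ for which $3\alpha_\lambda Z$ is below every positive input number. The same argument then returns a schedule of cost zero. $\square$
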